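# Portfolio optimization: cones, cardioids and the limits of path independence in Black–Scholes markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study utility maximization in a Black–Scholes market with constant coefficients. Terminal wealth has a positive floor and a finite cap. The allocation is restricted to a closed convex set containing the origin and a portfolio with positive excess return. For cones, the optimal terminal wealth is known to be a function of the terminal value of a Wiener process. We show that all payoffs of this form stay a positive distance below the optimal value, unless the relevant part of the constrained efficient frontier is a line or a parabola. This holds for each individual investor, with concave or non-concave utility. For concave utility we prove the converse by an explicit formula, which covers non-conic sets such as half-cardioids. Functions of the terminal stock prices reach the optimal value only in the linear case.

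**Keywords** Dynamic portfolio optimization · Allocation constraints · Terminal wealth constraints · Path independence · Heat equation

**Mathematics Subject Classification** 91G10 · 93E20 · 35K05

## 1 Introduction

An investor maximizes expected utility in a Black–Scholes market with constant coefficients. Her portfolio weights must stay in a closed convex set $K$, and her terminal wealth must lie in $[B_1,B_2]$, where $0<B_1<B_2<\infty$. We ask for which $K$ she can confine herself to payoffs that depend only on the terminal value of a Wiener process.

Without allocation constraints she can do so, by the work of Merton (1971) and Cox and Huang (1989). Path-dependent strategies are even inefficient there, as Cox and Leland (2000) and Dybvig (1988) showed. Bounds on wealth turn the optimal payoff into a collar (Donnelly et al. 2015), and non-concave utility can be treated by concavification (Reichlin 2013).

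With allocation constraints, the auxiliary markets of Cvitanić and Karatzas (1992) have produced two families of explicit solutions. The first allows any convex $K$, but needs power or logarithmic utility and no bounds on wealth; see also Escobar-Anel et al. (2023). The second allows general utility, but needs $K$ to be a cone, so that the dual equation reduces to the heat equation (Bian et al. 2011; Dong and Zheng 2019).

The closest work to ours is Escobar-Anel et al. (2022). They extend the second family to two-sided wealth bounds and non-concave utility, and their Remark 5.8 leaves non-conic sets open. For bounded portfolios, Dai et al. (2022) show that concavification can fail, and they solve the problem numerically.

We call a payoff *Brownian* if it is a function of the terminal value of some Wiener process in the market filtration. We call it *European* if it is a function of the terminal stock prices. The solutions for cones are European. Under Assumption 2.1 below, our contributions are as follows:

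- We prove that Brownian payoffs incur a loss bounded away from zero, unless the efficient frontier of $K$ is $\theta s-ks^2/2$, for some $k\ge0$, over the volatilities $s$ relevant to the investor. One utility function, one horizon and one initial wealth suffice for this conclusion, and the utility need not be concave.
- We solve the problem explicitly for all such frontiers when the utility is concave. With at least two stocks, every $k>0$ occurs. In our example the formula also covers some strictly convex utilities, for which concavification fails.
- We show that European payoffs reach the optimal value exactly when this condition holds with $k=0$. For polyhedral $K$ the same is true of Brownian payoffs.

We do not estimate the size of the loss. For non-concave utility and $k>0$, we prove the explicit formula only under an additional hypothesis on $K$.

Deriving a differential constraint from path independence is an idea of Hodges and Carverhill (1993) and He and Leland (1993), who applied it to the equilibrium risk premium. Our parabola raises risk aversion by the constant $k$, an effect familiar from Maenhout (2004).

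Section 2 sets up the problem. Section 3 gives the explicit solution, and Sect. 4 proves that the frontier condition is necessary. Section 5 combines the two, and Sect. 6 concludes. Two lemmas are proved in the appendix.

## 2 The portfolio optimization problem and path-independent payoffs

Let $W$ be a $d$-dimensional Wiener process under $Q$, with augmented filtration $\mathbb F$. The interest rate is $r$, and the stocks follow
$$dP=\operatorname{diag}(P)(\mu\,dt+\sigma\,dW).$$
The coefficients are constant and $\sigma$ is invertible. Put $\gamma=\sigma^{-1}(\mu-r\mathbb 1)$, and let $Q^*$ be the risk-neutral measure.

A portfolio is a progressively measurable $K$-valued process $\pi$ with $\int_0^T\|\pi\|^2dt<\infty$ a.s. Its wealth satisfies
$$dV=V\big([r+\pi'(\mu-r\mathbb 1)]dt+\pi'\sigma\,dW\big),\qquad V(0)=v_0 .$$
It is admissible if $B_1\le V(T)\le B_2$. The problem is
$$(\mathbf P)\qquad \Phi=\sup_{\pi\text{ admissible}}\mathbb E[U(V(T))].$$
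The following assumption is in force throughout.

**Assumption 2.1**

(i) $K$ is closed and convex, $0\in K$, and $\pi'(\mu-r\mathbb 1)>0$ for some $\pi\in K$.

(ii) $0<B_1<v_0e^{rT}<B_2<\infty$.

(iii) $U:[B_1,B_2]\to\mathbb R$ is non-decreasing and upper semi-continuous, and $U(x)<U(B_2)$ for $x<B_2$.

In particular, $U$ is right-continuous. We write $\hat U$ for its concave envelope.

**Definition 2.2** A payoff is *Brownian* if it equals $F(\beta(T))$ for a Borel function $F$ and an $\mathbb F$-Wiener process $\beta$ of dimension $n\le d$. It is *European* if one can take $\beta=W$, or equivalently if it is a function of $P(T)$. We write $\Phi^B$ and $\Phi^E$ for the supremum in $(\mathbf P)$ over admissible portfolios with Brownian and European terminal wealth, respectively.

Thus $\Phi^E\le\Phi^B\le\Phi$. The process $\beta$ may depend on the portfolio.

We work with the control $p=\sigma'\pi\in\mathcal K:=\sigma'K$, the forward wealth $X(t)=e^{r(T-t)}V(t)$, and $Z=\log X$. Then
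$$dZ=\big(p'\gamma-\tfrac12\|p\|^2\big)dt+p'dW. \tag{2.1}$$
Put $z_0=Z(0)$ and $\ell_i=\log B_i$. Under $Q^*$, $X$ is a positive local martingale and hence a supermartingale. An admissible $Z$ therefore never falls below $\ell_1$, and it stays at $\ell_1$ once it gets there.

For $R\in\mathbb R$, define
$$g(R)=\sup_{p\in\mathcal K}\Big(p'\gamma-\frac R2\|p\|^2\Big)\in(0,\infty]. \tag{2.2}$$
Let $\bar\gamma$ be the projection of $\gamma$ onto the closed cone generated by $\mathcal K$, and put $\theta=\|\bar\gamma\|$. Then $p'\gamma\le\theta\|p\|$ on $\mathcal K$, so $\theta>0$.

**Lemma 2.3**

(i) *The function $g$ is convex and lower semi-continuous. Every maximizer $p$ in (2.2) satisfies $-\|p\|^2/2\in\partial g(R)$.*

(ii) *For $R>0$ the maximizer $\hat p(R)$ is unique and locally Lipschitz in $R$. Its norm $S(R)$ is positive, and $g'=-S^2/2$.*

(iii) *For $R>0$ we have $g(R)\le\theta^2/(2R)$, with equality if and only if $\bar\gamma/R\in\mathcal K$. Moreover, $RS(R)\le\theta$.*

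(iv) *If $s_j>0$, $s_j\to0$ and $-s_j^2/2\in\partial g(R_j)$, then $R_j\to\infty$ and $R_js_j\to\theta$.*

**Proof** Part (i) holds because $g$ is a supremum of affine functions. Part (ii) follows because $\hat p(R)$ is the projection of $\gamma/R$ onto $\mathcal K$, and $g>0$.

Over the closed cone, the maximum in (2.2) is $\theta^2/(2R)$ and is attained only at $\bar\gamma/R$. Comparing $\hat p$ with its smaller multiples gives $RS^2\le\hat p'\gamma\le\theta S$. This proves (iii).

In (iv), $R_j\to\infty$ because $\partial g$ is monotone and $S>0$. The vector $R\hat p(R)$ is the projection of $\gamma$ onto $R\mathcal K$. These sets increase to a dense subset of the cone, so $R\hat p(R)\to\bar\gamma$. □

Let $u_R(x)=\int_1^xy^{-R}dy$. A non-decreasing function on $[B_1,B_2]$ is called *$R$-concave* if it is a concave function of $u_R$. The set of $R$ for which $U$ is $R$-concave is either empty or a half-line $(-\infty,R_U]$. It is bounded above because $R$-concavity makes $x^RU'_+(x)$ positive and non-increasing on $(B_1,B_2)$. If it is empty, we put $R_U=-\infty$.

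Thus $U$ is concave exactly when $R_U\ge0$. For smooth $U$ with $U'>0$, $R_U$ is the smallest relative risk aversion on $[B_1,B_2]$. Finally, put
$$R_0=\begin{cases}R_U,&K\text{ bounded},\\ \max(R_U,0),&K\text{ unbounded}.\end{cases}$$

**Definition 2.4** For $k\ge0$, Condition $(\mathrm{Par}_k)$ states that $R_0\ge-k$ and
$$g(R)=\frac{\theta^2}{2(R+k)}\qquad\text{for all }R>R_0 .$$

Under this condition, a maximizer at $R>R_0$ has volatility $s=\theta/(R+k)$ by Lemma 2.3 (i). Its excess return is $g(R)+Rs^2/2=\theta s-ks^2/2$. The condition involves neither $T$ nor $v_0$.

## 3 Solving the problem for parabolic frontiers

**Assumption 3.1** At least one of the following holds:

(a) $U$ is concave;

(b) $k=0$;

(c) $K$ is bounded, and maximizers $\hat p(R)$ in (2.2) can be chosen locally Lipschitz on $(R_0,\infty)$.

Together with $(\mathrm{Par}_k)$, each case gives $R_0\in\{R_U,-k\}$ and a locally Lipschitz $\hat p$ on $(R_0,\infty)$.

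Put $q=1+k$. For $y>0$, let $\mathcal I_k(y)$ be the smallest maximizer of
$$x\mapsto U(x)-yx^q\qquad\text{on }[B_1,B_2].$$
For $k=0$ this is the maximizer in the capped Legendre–Fenchel transformation of Escobar-Anel et al. (2022).

Put $F(b)=\mathcal I_k(e^{-\theta b})$. For $b_1<b_2$ and $F_i=F(b_i)$, optimality gives
$$e^{-\theta b_2}(F_2^q-F_1^q)\le U(F_2)-U(F_1)\le e^{-\theta b_1}(F_2^q-F_1^q). \tag{3.1}$$
Hence $F$ is non-decreasing. Comparison with $x=B_1$ shows that $(F,U(F))\to(B_1,U(B_1))$ as $b\to-\infty$. Comparison with $x=B_2$ shows that $(F,U(F))\to(B_2,U(B_2))$ as $b\to\infty$.

With $N$ standard normal and $\tau>0$, define
$$\Xi(\tau,b)=\mathbb E\big[F(b-\theta\tau+\sqrt\tau N)^q\big],\qquad w(\tau,b)=\mathbb E\big[U(F(b+\sqrt\tau N))\big],$$
$$f=\frac1q\log\Xi,\qquad s=f_b>0,\qquad R=\frac\theta s-k .$$
Each $f(\tau,\cdot)$ is a diffeomorphism from $\mathbb R$ onto $(\ell_1,\ell_2)$. Let $b_0$ solve $f(T,b_0)=z_0$.

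**Theorem 3.2** (Optimal terminal wealth for parabolic frontiers) *Let $(\mathrm{Par}_k)$ and Assumption 3.1 hold. Then there is a one-dimensional $\mathbb F$-Wiener process $\beta$ such that*
$$\pi^*(t)=(\sigma')^{-1}\hat p\big(R(T-t,b_0+\beta(t))\big)$$
*is optimal for $(\mathbf P)$. Its terminal wealth is*
$$D^*=\mathcal I_k\big(e^{-\theta(b_0+\beta(T))}\big),$$
*and $\Phi=w(T,b_0)$. If $k=0$, then $\beta=\bar\gamma'W/\theta$ and $D^*$ is European.*

**Proof** *Step 1: $R>R_0$.* This is clear if $R_0=-k$. Otherwise $R_0=R_U>-k$, and we put $\kappa=\theta/(R_U+k)$.

Let $y_1<y_2$ and $x_i=\mathcal I_k(y_i)$. If $x_1>x_2$, the first-order conditions and $R_U$-concavity give
$$qy_1x_1^{k+R_U}\le x_1^{R_U}U'_-(x_1)\le x_2^{R_U}U'_+(x_2)\le qy_2x_2^{k+R_U}.$$
The outer inequality also holds if $x_1=x_2$. So $(e^{-\kappa b}F(b))^q$ is non-increasing, and it is not constant.

The function $e^{-q\kappa b}\Xi(\tau,b)$ is a positive multiple of a Gaussian convolution of it. Its $b$-derivative is therefore strictly negative. This means $s<\kappa$, that is, $R>R_U$.

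*Step 2: the HJB equation.* By (3.1), $dU(F)=e^{-\theta b}\,dF^q$ as Stieltjes measures. Convolving with the Gaussian density gives $w_b=e^{-\theta b+\theta^2\tau/2}\,\Xi_b$.

Define $\Psi$ by $\Psi(\tau,f(\tau,b))=w(\tau,b)$. At $z=f(\tau,b)$ we find
$$\Psi_z=\frac{w_b}{s}=qe^{-\theta b+\theta^2\tau/2}\,\Xi,\qquad \frac{\Psi_{zz}}{\Psi_z}=\frac{qs-\theta}{s}=1-R .$$
Since $\Xi_\tau=\frac12\Xi_{bb}-\theta\Xi_b$,
$$m:=\tfrac12f_{bb}-f_\tau+\tfrac12s^2=\theta s-\tfrac k2s^2. \tag{3.2}$$
Inserting $w=\Psi(\tau,f)$ into $w_\tau=\frac12w_{bb}$ and using Step 1, we obtain
$$\Psi_\tau=\Psi_z\Big(m-\frac R2s^2\Big)=\Psi_z\,g(R)=\sup_{p\in\mathcal K}\Big\{\big(p'\gamma-\tfrac12\|p\|^2\big)\Psi_z+\tfrac12\|p\|^2\Psi_{zz}\Big\}. \tag{3.3}$$

*Step 3: the upper bound.* Let $x=e^{f(\tau,b)}$ and $A=b+\sqrt\tau N$. By the definition of $F$,
$$U(x)\le U(F(A))+e^{-\theta A}\big(x^q-F(A)^q\big).$$
The last term has mean zero because $x^q=\Xi(\tau,b)$. Hence $\Psi(\tau,z)\ge U(e^z)$. Moreover, $\Psi$ extends continuously to $z=\ell_i$ with value $U(B_i)$.

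Take an admissible control and $\varepsilon>0$. By (3.3), $\Psi(T+\varepsilon-t,Z(t))$, stopped when $Z$ reaches $\ell_1$ or $\ell_2$, is a bounded supermartingale. Its final value is at least $U(X(T))$, since $\ell_1$ is absorbing and $U\le U(B_2)$. Letting $\varepsilon\downarrow0$ gives $\Phi\le w(T,b_0)$.

*Step 4: attainment.* Since $\|\hat p(R)\|=s$, the equation
$$d\beta(t)=\Big(\frac{\hat p(R)}{s}\Big)(T-t,b_0+\beta(t))'\,dW(t),\qquad\beta(0)=0,$$
has a locally Lipschitz coefficient of norm one. It has a strong solution on $[0,T)$. By Lévy's theorem, this solution extends to an $\mathbb F$-Wiener process on $[0,T]$.

The control $p^*=\hat p(R)$ has excess return $m$. By (3.2) and Itô's formula, $Z(t)=f(T-t,b_0+\beta(t))$ solves (2.1).

Under the equivalent measure that makes $\beta(t)+\theta t$ a Wiener process, $X^q=\Xi$ is a bounded martingale with final value $F(b_0+\beta(T))^q$. Its quadratic variation is finite and $\Xi\ge B_1^q$, so $\int_0^Ts^2dt<\infty$. Thus $p^*$ is admissible and yields $w(T,b_0)$.

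If $k=0$, then $\hat p(R)=\bar\gamma/R$ by Lemma 2.3 (iii), which gives $\beta=\bar\gamma'W/\theta$. □

**Remark 3.3** For concave $U$, the theorem also identifies the auxiliary market. The market with parameter $\lambda$ has price of risk $\gamma+\sigma^{-1}\lambda$ and interest rate $r+\delta(\lambda)$, where $\delta(\lambda)=\sup_{\pi\in K}(-\lambda'\pi)$.

Take $\lambda^*=\sigma(Rp^*-\gamma)$. The first-order condition in (2.2) gives $\delta(\lambda^*)=-(\lambda^*)'\pi^*=ks^2/2$. By Itô's formula, the pricing kernel is
$$\xi(t)=e^{-(r+\theta^2/2)t-\theta\beta(t)}\big(X(t)/X(0)\big)^k .$$
Hence $D^*$ maximizes $U(x)-y\,\xi(T)x$ on $[B_1,B_2]$ for a constant $y>0$. For $k>0$ we have $\delta(\lambda^*)\ne0$, which is the regime left open in Escobar-Anel et al. (2022).

**Example 3.4** (Half-cardioids) Let $d\ge2$, $\gamma\ne0$ and $k>0$. Let $\mathbb H$ be a closed two-dimensional half-plane bounded by the line $\mathbb R\gamma$. Put
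$$\mathcal K=\Big\{p\in\mathbb H:\ p'\gamma\le\|\gamma\|\|p\|-\frac k2\|p\|^2\Big\}.$$
If $\phi$ is the angle between $p$ and $\gamma$, this compact set is described by $\|p\|\le\varrho(\phi):=a(1-\cos\phi)$, where $a=2\|\gamma\|/k$. We have
$$\varrho^2+2(\varrho')^2-\varrho\varrho''=3a^2(1-\cos\phi)>0\qquad\text{for }\phi\neq0 .$$
So the gauge $\|p\|/\varrho(\phi)$ is convex, and $\mathcal K$ is convex. The closed cone generated by $\mathcal K$ is $\mathbb H$, so $\theta=\|\gamma\|$.

On the curved boundary, $s=\|p\|$ runs through $[0,4\theta/k]$ and $p'\gamma=\theta s-ks^2/2$. It follows that $g(R)=\theta^2/(2(R+k))$ for $R>-3k/4$. The maximizer is given by $s=\theta/(R+k)$ and $1-\cos\phi=k/(2(R+k))$, and it is smooth in $R$.

Theorem 3.2 therefore applies whenever $R_U\ge-3k/4$. For $U=u_{R_1}$ with $R_1\ge-3k/4$, it gives the collar
$$D^*=\min\Big\{B_2,\max\big\{B_1,\ C e^{\theta\beta(T)/(R_1+k)}\big\}\Big\}$$
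for some $C>0$. If $R_1<0$, then $U$ is strictly convex. Yet $D^*$ has a positive density on $(B_1,B_2)$, where $U<\hat U$, so concavification overstates the value.

## 4 The loss from path independence

In this section we normalize $U(B_1)=0$ and $U(B_2)=1$.

A function $u(\tau,b)$ is *caloric* if $u_\tau=\frac12\Delta u$. It is *supercaloric* if $u_\tau\ge\frac12\Delta u$ in the sense of distributions, and *subcaloric* if $-u$ is supercaloric. We use three classical facts.

- Distributional solutions of the heat equation are smooth, and real-analytic in $b$.
- The heat extension $\mathbb E[h(b+\sqrt\tau N)]$ of a bounded function $h$ is real-analytic in $(\tau,b)$ for $\tau>0$.
- A non-negative caloric function on an open box that vanishes at $(\tau_0,b_0)$ vanishes on the part of the box where $\tau\le\tau_0$.

### 4.1 The value function and maximizing sequences

Let $J(\tau,z)$ be the value of the problem with horizon $\tau\ge0$ and $Z(0)=z\in[\ell_1,\ell_2]$. Put $J=0$ for $z<\ell_1$ and $J=1$ for $z>\ell_2$. Then $\Phi=J(T,z_0)$.

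**Lemma 4.1**

(i) *For every $\mathcal K$-valued control, every initial value in (2.1), and $0\le h\le\tau$,*
$$J(\tau,Z(t))\ge\mathbb E[J(\tau-h,Z(t+h))\mid\mathcal F_t]-Q\Big(\min_{[t,t+h]}Z<\ell_1\,\Big|\,\mathcal F_t\Big).$$

(ii) *For each $p\in\mathcal K$, in the sense of distributions on $(0,\infty)\times(\ell_1,\infty)$,*
$$J_\tau\ge\big(p'\gamma-\tfrac12\|p\|^2\big)J_z+\tfrac12\|p\|^2J_{zz}.$$

(iii) *$J$ is continuous on $(0,\infty)\times\mathbb R$. On $(0,\infty)\times(\ell_1,\ell_2)$ it is locally Lipschitz, and its one-sided derivatives $J_z^\pm$ exist and are locally bounded below by positive constants. For each $\tau$, they differ at no more than countably many $z$.*

(iv) *For $z\in(\ell_1,\ell_2)$, $J(\tau,z)$ is strictly increasing in $\tau>0$.*

(v) *The limit $\bar U(x)=\lim_{\tau\downarrow0}J(\tau,\log x)$ satisfies $U\le\bar U\le\hat U$. If $K$ is bounded, then $\bar U=U$.*

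**Proof** See the appendix. □

By (iii), $J(\tau,\cdot)$ maps $(\ell_1,\ell_2)$ bijectively onto $(0,1)$. The inverse is locally Lipschitz in both variables.

**Lemma 4.2** *Consider admissible portfolios with log-wealth $Z_j$, Brownian payoffs $F_j(\beta_j(T))$, and expected utilities tending to $\Phi$. Along a subsequence, the $\beta_j$ have a common dimension $n$, and there is a non-constant heat extension $w$ of a bounded function, with $0<w<1$, for which the following holds. Define $f$ on $\Sigma=(0,T)\times\mathbb R^n$ by $J(\tau,f)=w$. Then:*

(i) *$Z_j(t)-f(T-t,\beta_j(t))\to0$ in probability, uniformly on compact subsets of $(0,T)$.*

(ii) *For each $\varepsilon\in\mathbb R$, $J(\tau,f+\varepsilon)$ is supercaloric on $\{f+\varepsilon>\ell_1\}$.*

(iii) *Whenever $g(\tilde R)<\infty$, the function $u_{\tilde R}\big(e^{f+\tau g(\tilde R)}\big)$ is supercaloric on $\Sigma$.*

**Proof** See the appendix. □

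### 4.2 Necessity of the parabola

**Theorem 4.3** (Loss from path independence) *If $(\mathrm{Par}_k)$ fails for every $k\ge0$, then $\Phi^B<\Phi$. If $(\mathrm{Par}_0)$ fails, then $\Phi^E<\Phi$.*

The heart of the proof is Step 5. The volatilities of wealth and of $J_z$ solve the same linear parabolic equation, while the frontier makes one a function of the other. Such a function must be affine.

**Proof** Suppose that $\Phi^B=\Phi$, and take $w$ and $f$ from Lemma 4.2. No $w(\tau,\cdot)$ is constant. Otherwise $w$ would be constant for all larger $\tau$, and hence everywhere by analyticity. So the level sets of $w(\tau,\cdot)$ are null, and the open set $\mathcal O=\{\nabla w\ne0\}$ is dense in $\Sigma$.

*Step 1: $J_z(\tau,f)$ is caloric.* By Lemma 4.2 (ii), the quotient
$$\frac{J(\tau,f+\varepsilon)-w}{\varepsilon}$$
is supercaloric for $\varepsilon>0$. For $\varepsilon<0$ it is subcaloric on $\{f+\varepsilon>\ell_1\}$. By dominated convergence, $J_z^+(\tau,f)$ is supercaloric and $J_z^-(\tau,f)$ is subcaloric on $\Sigma$.

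For each $\tau$, these two functions differ only on countably many level sets of $w(\tau,\cdot)$. Both therefore agree a.e. with one smooth caloric function $\rho>0$.

The chain rule gives $\nabla f=\nabla w/\rho$ a.e. Consequently
$$f(\tau,b)=c(\tau)+f_0(\tau,b),$$
where $f_0$ is smooth and $c=f(\cdot,0)$ is locally Lipschitz. Put
$$s=\|\nabla f\|,\qquad m=\tfrac12\Delta f-f_\tau+\tfrac12s^2 .$$

*Step 2: $s$ is an efficient volatility.* Fix a point of $\mathcal O$ and invert $f_0$ along a line in the direction of its gradient. This shows that locally $J(\tau,z)=\Gamma(\tau,z-c(\tau))$ with $\Gamma$ smooth. On $\mathcal O$ we may thus put $R=1-J_{zz}/J_z$, evaluated at $(\tau,f)$. Then $J_z=\rho$ and
$$\nabla\rho=(1-R)\nabla w. \tag{4.1}$$
In particular, $R$ is smooth on $\mathcal O$ and analytic in $b$.

The inequalities of Lemma 4.1 (ii) and Lemma 4.2 (iii) are now affine in $c'(\tau)$, with continuous coefficients. They therefore hold pointwise whenever $\tau$ is a Lebesgue point of $c'$. There they read
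$$J_\tau\ge\rho\,g(R),\qquad m-\frac{\tilde R}2s^2\le g(\tilde R)\quad\text{for all }\tilde R .$$
The heat equation for $w=J(\tau,f)$ gives $J_\tau=\rho(m-Rs^2/2)$. Hence
$$m=g(R)+\frac R2s^2,\qquad-\frac{s^2}2\in\partial g(R). \tag{4.2}$$
The graph of $\partial g$ is closed, so the second relation holds on all of $\mathcal O$.

*Step 3: $\mathcal O=\Sigma$.* Suppose that $\nabla w(\tau_0,b_0)=0$. As points of $\mathcal O$ approach $(\tau_0,b_0)$, we have $s\to0$. Lemma 2.3 (iv) gives $R\to\infty$ and $\|\nabla\rho\|/\rho=(R-1)s\to\theta$. Thus $v=-\nabla\rho(\tau_0,b_0)$ is non-zero.

Take a small box around $(\tau_0,b_0)$. In this box, the caloric function $v'\nabla w$ is positive on $\mathcal O$ by (4.1), and zero elsewhere. It vanishes at $(\tau_0,b_0)$, so it vanishes wherever $\tau\le\tau_0$. This contradicts the density of $\mathcal O$.

*Step 4: reduction to one dimension.* Fix $\tau$. Since $f$ is bounded, $\inf_bs=0$. So the analytic function $R(\tau,\cdot)$ is unbounded, and its level sets are null.

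By (4.2), $R$ determines $s$ except at countably many values of $R$. Also, $f$ determines $R$. So for a.e. $b$, the function $s$ is constant on the level set of $f$ through $b$. Since $s$ is continuous and $\nabla f\ne0$, this extends to every level set. Thus $s=\varsigma(f)$ for a smooth positive function $\varsigma$.

The function $\zeta=\int^fdz/\varsigma(z)$ is smooth and satisfies $\|\nabla\zeta\|=1$ on $\mathbb R^n$. Such a function is affine, by the following well-known argument. Along the complete flow of $\nabla\zeta$, its Hessian $M$ solves $\dot M=-M^2$. A non-zero symmetric solution of this equation blows up at a finite positive or negative time.

Hence $w(\tau,\cdot)$ depends only on $e'b$, for some unit vector $e$. The same holds for all larger $\tau$, and by analyticity for all $\tau$. It then holds for $f$ and $\rho$ too. We now write $b$ for $e'b$, with the sign chosen so that $w_b>0$.

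*Step 5: the frontier is a parabola.* The functions
$$s=\frac{w_b}\rho,\qquad\eta:=\frac{\rho_b}\rho=(1-R)s$$
are quotients of caloric functions by $\rho$. Both therefore solve
$$u_\tau=\tfrac12u_{bb}+\eta\,u_b. \tag{4.3}$$

Fix $\tau_0$. The function $s(\tau_0,\cdot)$ is analytic and positive, with infimum zero. We can thus choose $b_0$ with $s_b\ne0$ and $R>0$ at $(\tau_0,b_0)$. Near this point $s=S(R)$. As $S$ is locally Lipschitz, $R_b\ne0$ there. It follows that $S=s(\tau_0,\cdot)\circ R(\tau_0,\cdot)^{-1}$ is locally smooth, with non-zero derivative.

Consequently $\eta=H(s)$ in a space-time neighbourhood of $(\tau_0,b_0)$, where $H(s)=(1-S^{-1}(s))s$ is smooth and does not depend on $\tau$. Applying (4.3) to both $s$ and $H(s)$ yields
$$H''(s)\,s_b^2=0 .$$
So $H$ is affine. Equivalently, $(R+k)s=\theta_1$ near $(\tau_0,b_0)$, for constants $k$ and $\theta_1$. By analyticity, this holds for all $b$ at $\tau=\tau_0$.

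Letting $s\to0$ gives $\theta_1=\theta$, by Lemma 2.3 (iv). Thus $S(R)=\theta/(R+k)$ for all large $R$. It follows that $k$ does not depend on $\tau_0$, and that $k\ge0$ by Lemma 2.3 (iii). We have shown that
$$(R+k)s=\theta\qquad\text{on }\Sigma. \tag{4.4}$$

The range of $R$ is an interval with endpoints $\underline R\ge-k$ and $\infty$. Integrating (4.2) and using $g(\infty)=0$, we get
$$g(R)=\frac{\theta^2}{2(R+k)}\qquad\text{for all }R>\underline R .$$

*Step 6: $\underline R\le R_0$.* By (4.4), $(\log\rho-(1+k)f)_b=-\theta$. So $\rho\to\infty$ as $b\to-\infty$, and $\rho\to0$ as $b\to\infty$. By Lemma 4.1 (iii), $f(\tau,\cdot)$ must then map onto $(\ell_1,\ell_2)$.

Hence $x\mapsto J(\tau,\log x)$ has relative risk aversion at least $\underline R$ throughout $(B_1,B_2)$. It is $\underline R$-concave on $[B_1,B_2]$, and so is its limit $\bar U$.

If $K$ is bounded, then $\bar U=U$, and so $\underline R\le R_U=R_0$.

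If $K$ is unbounded, we may assume $\underline R>0$. Then $\bar U$ is concave, so $\bar U=\hat U$ by Lemma 4.1 (v). It is strictly increasing because $\bar U<1$ on $[B_1,B_2)$. Being $\underline R$-concave, it has no affine piece. But $\hat U$ is locally affine on the open set $\{U<\hat U\}$. Hence $U=\bar U$, and again $\underline R\le R_U\le R_0$.

This proves $(\mathrm{Par}_k)$.

*Step 7: European payoffs.* If $\Phi^E=\Phi$, we can take $\beta_j=W$ for all $j$. The class of continuous local martingales is closed under locally uniform convergence in probability. By Lemma 4.2 (i), $e^{f(T-t,W(t))}$ therefore has no drift under $Q^*$. This means $m=s\,e'\gamma$ a.e.

On the other hand, (4.2) and (4.4) give $m=\theta s-ks^2/2$ a.e. Since $s$ is positive, continuous and not constant, $k=0$. □

## 5 Classifying the constraints

**Corollary 5.1**

(i) *Let $U$ be concave. Then $\Phi^B=\Phi$ if and only if $(\mathrm{Par}_k)$ holds for some $k\ge0$. In that case a Brownian payoff is optimal.*

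(ii) *For every $U$, $\Phi^E=\Phi$ if and only if*
$$\bar\gamma/R\in\sigma'K\qquad\text{for all }R>\max(R_U,0). \tag{5.1}$$
*In that case a European payoff is optimal.*

(iii) *Let $K$ be polyhedral, or let $0$ be an interior point of $K$. Then, for every $U$, $\Phi^B=\Phi$ if and only if (5.1) holds.*

**Proof** By Lemma 2.3 (iii), (5.1) is equivalent to $(\mathrm{Par}_0)$. Here we use that (5.1) makes $K$ unbounded when $R_U\le0$. Parts (i) and (ii) now follow from Theorems 3.2 and 4.3.

In (iii), the cone generated by $\mathcal K$ is closed, so $\bar\gamma/R\in\mathcal K$ for all large $R$. Then $g(R)=\theta^2/(2R)$ for large $R$, which excludes $k>0$. □

Under (5.1), Theorem 3.2 gives the same portfolio for $K$ and for the closed cone it generates. Only the conic part of the constraint then matters.

**Example 5.2** (Borrowing limit) Let $d=1$, $\mu>r$ and $K=[0,L]$ with $0<L<\infty$. For $U=u_{R_1}$ with $R_1>0$,
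$$\Phi^B<\Phi\iff L<\frac{\mu-r}{R_1\sigma^2}.$$
In this range every admissible collar on a constant-mix fund is suboptimal, however wide the wealth bounds are. For non-concave $U$, we have $\Phi^B<\Phi$ for every $L$.

**Example 5.3** (Half-cardioids, continued) For the set in Example 3.4,
$$\Phi^E<\Phi^B=\Phi\quad\text{if }R_U\ge-3k/4,\qquad\qquad\Phi^B<\Phi\quad\text{if }R_U<-3k/4 .$$
Indeed, the values of $g$ at large $R$ leave $(\mathrm{Par}_k)$ with the given $k$ as the only candidate. If $R_U<-3k/4$, this condition would require maximizers of norm greater than $4\theta/k$, and $\mathcal K$ contains none.

**Remark 5.4** The wealth bounds are essential for Theorem 4.3. Without them, an investor with power utility holds a constant portfolio, and her payoff is European whatever $K$ is. The bounds force $\inf s=0$ in Step 4, so that a single investor uses a whole arc of the frontier.

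## 6 Conclusion

With constant coefficients, a positive floor and a finite cap, the known formula for cones extends to parabolic efficient frontiers when utility is concave. Outside Condition $(\mathrm{Par}_k)$, Brownian payoffs cannot even approach the optimal value, whether or not utility is concave. For polyhedral constraints, they reach it only when the solution for the generated cone is already feasible.

Two questions remain open. One is the size of $\Phi-\Phi^B$. The other is whether $(\mathrm{Par}_k)$ with $k>0$ implies $\Phi^B=\Phi$ for non-concave utility without Assumption 3.1 (c).

## 7 Appendix A

We use the following observation twice.

**(A)** Let $u$ be bounded and measurable, and let $\Lambda$ be a Brownian motion with constant drift and covariance and with generator $\mathcal A$. Suppose that
$$u(\tau,b)\ge\mathbb E[u(\tau-h,b+\Lambda(h))]-o(h)$$
a.e. on an open set, with a locally uniform error. Then $u_\tau\ge\mathcal Au$ there in the sense of distributions.

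To see this, integrate against a non-negative test function, move the shifts onto the test function, divide by $h$, and let $h\downarrow0$.

**Proof of Lemma 4.1** Switching to $p=0$ when $Z$ reaches $\ell_2$ never lowers utility. In the definition of $J$ we may therefore assume that $Z$ stays in $[\ell_1,\ell_2]$. The function $J$ is non-decreasing in $z$: keep the control and stop at $\ell_2$. It is non-decreasing in $\tau$: hold cash for the extra time. In particular, it is Lebesgue measurable.

(i) Conditionally on the path of $W$ up to time $t$, the remainder of a control is again a control (cf. Claisse et al. 2016). So let $t=0$. The claim is trivial unless $z=Z(0)\in[\ell_1,\ell_2]$.

Stop $Z$ when it first goes below $\ell_1$ or reaches $\ell_2$. This lowers $J(\tau-h,Z(h))$ by at most the indicator of $\{\min Z<\ell_1\}$.

Now round the stopped value down to a finite grid containing $\ell_1$. Continue with an almost optimal control for that grid point, and stop at $\ell_2$. This shows that $J(\tau,z)$ is at least the expectation of $J(\tau-h,\cdot)$ at the rounded value. Let the grids increase to a countable dense set containing all discontinuities of $J(\tau-h,\cdot)$. Monotone convergence gives (i).

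(ii) Apply (i) and (A) to the constant control $p$.

(iii) We use a scaling argument in the spirit of Bénilan and Crandall (1981). Let $a>1$, $z\ge\ell_1$ and $L_\tau=\ell_2-\ell_1+\tau\|\gamma\|^2/2$. We claim that
$$J(a^2\tau,z)\le J\big(\tau,z+(a-1)L_\tau\big). \tag{7.1}$$

Take a control $p$ on $[0,a^2\tau]$ that keeps $Z$ in $[\ell_1,\ell_2]$. Use $\tilde p(t)=p(a^2t)$ with the Wiener process $W(a^2t)/a$, starting from $\tilde z=z+(a-1)L_\tau$. Then, for $t\le\tau$,
$$\tilde Z(t)=\tilde z+\frac{Z(a^2t)-z}a-(a-1)\int_0^t\big(\tilde p'\gamma-\tfrac12\|\tilde p\|^2\big)du\ \ge\ Z(a^2t),$$
because the integrand is at most $\|\gamma\|^2/2$. Stopping $\tilde Z$ at $\ell_2$ proves (7.1).

Letting $a\downarrow1$ gives $2\tau J_\tau\le L_\tau J_z$ in the sense of distributions. Combine this with (ii) for one $p\ne0$. Locally in $\tau$, we get $J_{zz}\le CJ_z$ on $\{z>\ell_1\}$ for a constant $C>0$.

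Mollifications of $J$ are therefore concave functions of $e^{Cz}$. By (7.1) and monotonicity, they converge to $J(\tau,z)$ at every continuity point of $J(\tau,\cdot)$. So the monotone function $J(\tau,\cdot)$ is itself a concave function of $e^{Cz}$ on $(\ell_1,\infty)$. This gives the one-sided derivatives and the countability of the kinks. Together with (7.1), it also gives the local Lipschitz property.

It remains to consider the endpoints. Let $x=e^z<x'<B_2$. Markov's inequality under $Q^*$ and the Cauchy–Schwarz inequality give, for every admissible control,
$$Q(X(\tau)\le x')\ge e^{-\|\gamma\|^2\tau}\Big(1-\frac x{x'}\Big)^2,\qquad Q(X(\tau)>x')^2\le e^{\|\gamma\|^2\tau}\,\frac{x-B_1}{x'-B_1}.$$
The first estimate shows that $J<1$ for $z<\ell_2$. Since $J(\tau,\ell_2)=1$, concavity in $e^{Cz}$ then bounds $J_z^\pm$ from below, locally uniformly. The second estimate and the right-continuity of $U$ give continuity at $\ell_1$.

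(iv) We use the unbounded gain–loss ratio of the Black–Scholes model (cf. Biagini and Pınar 2013). Choose $p_0\in\mathcal K$ with $p_0'\gamma>0$. Put $e_0=p_0/\|p_0\|$, $\vartheta=e_0'\gamma$ and $Y(t)=e_0'W(t)+\vartheta t$. Then $Y$ is a $Q^*$-Wiener process.

For $h,M>0$, let $\chi=\min\{1,(-Y(h)-M)^+\}$ and
$$X(t)=e^z+\varepsilon\big(\mathbb E^*[\chi]-\mathbb E^*[\chi\mid\mathcal F_t]\big).$$
Then $dX=\varepsilon\alpha\,dY$ with $0\le\alpha\le1$. For small $\varepsilon>0$, $X$ stays in $(B_1,B_2)$, and its control lies on the segment from $0$ to $p_0$.

Let $a_-\ge a_+>0$ be the one-sided derivatives of $J(\tau,\log x)$ at $x=e^z$. Then
$$\lim_{\varepsilon\downarrow0}\frac{\mathbb E[J(\tau,\log X(h))]-J(\tau,z)}\varepsilon\ \ge\ a_+\mathbb E^*[\chi]-a_-\mathbb E[\chi].$$
Since $\mathbb E[\chi]\le e^{-\vartheta M}\mathbb E^*[\chi]$, the right side is positive for large $M$. By (i), $J(\tau+h,z)>J(\tau,z)$.

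(v) Holding cash gives $\bar U\ge U$. Jensen's inequality gives $\mathbb E^*[U(X(\tau))]\le\hat U(x)$. The total variation distance between $Q$ and $Q^*$ on $\mathcal F_\tau$ tends to zero with $\tau$, so $\bar U\le\hat U$.

If $K$ is bounded, then $Z(\tau)\to z$ in probability, uniformly over all controls. Right-continuity of $U$ then gives $\bar U=U$. □

**Proof of Lemma 4.2** We may assume that $F_j$ takes values in $[B_1,B_2]$. Pass to a subsequence along which the dimension is constant and $U\circ F_j$ converges weakly-$*$ in $L^\infty$. The heat extensions $w_j$ of $U\circ F_j$ then converge locally uniformly to the heat extension $w$ of the limit. Since $w(T,0)=J(T,z_0)\in(0,1)$, we have $0<w<1$.

(i) We have $w_j(T-t,\beta_j(t))=\mathbb E[U(F_j(\beta_j(T)))\mid\mathcal F_t]$. By Lemma 4.1 (i),
$$J(T-t,Z_j(t))-w_j(T-t,\beta_j(t))$$
is a non-negative supermartingale. It is continuous on $[0,T)$, and its initial value tends to zero. By the maximal inequality, it tends to zero uniformly in probability. Inverting $J$ gives (i).

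To see that $w$ is not constant, suppose that it is. Then $Z_j(T/2)$ tends in probability to a constant $z_1$ with $J(T/2,z_1)=J(T,z_0)$. Fatou's lemma under $Q^*$ gives $z_1\le z_0$. This contradicts Lemma 4.1 (iv).

(ii), (iii) For (ii), put
$$\Theta(\tau,z)=J(\tau,z+\varepsilon),\qquad\ell=\max(\ell_1,\ell_1-\varepsilon).$$
For (iii), put
$$\Theta(\tau,z)=u_{\tilde R}\big(e^{\bar z+\tau g(\tilde R)}\big),\qquad\ell=\ell_1,$$
where $\bar z$ is $z$ truncated to $[\ell_1,\ell_2]$. In both cases $\Theta$ is bounded and continuous on $(0,T)\times\mathbb R$.

Let $0<t<t+h<T$ and $\tau=T-t$. Let $E_j$ be the event that $Z_j\notin(\ell,\ell_2)$ at some time in $[t,t+h]$. Then, for a constant $C$ depending only on $\Theta$,
$$\Theta(\tau,Z_j(t))\ge\mathbb E[\Theta(\tau-h,Z_j(t+h))\mid\mathcal F_t]-C\,Q(E_j\mid\mathcal F_t). \tag{7.2}$$
In the first case, this is Lemma 4.1 (i) applied to $Z_j+\varepsilon$. In the second case it follows by stopping. Inside $(\ell_1,\ell_2)$, the drift of $\Theta(T-t,Z_j(t))$ is a positive multiple of
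$$p'\gamma-\frac{\tilde R}2\|p\|^2-g(\tilde R)\le0 .$$

Multiply (7.2) by a bounded, continuous, non-negative function of $\beta_j(t)$, and take expectations. By (i), $(\beta_j,Z_j)$ converges in law on $[t,t+h]$ to $(\beta,f(T-\cdot,\beta))$, where $\beta$ is a Wiener process. The exit event is closed in path space, so the inequality passes to the limit.

Put $u=\Theta(\tau,f)$. Since $f<\ell_2$, we obtain for a.e. $b$
$$u(\tau,b)\ge\mathbb E[u(\tau-h,b+\beta(h))]-C\,Q\Big(\min_{0\le v\le h}f(\tau-v,b+\beta(v))\le\ell\Big).$$
Since $f$ is continuous, the last term is $o(h)$ locally uniformly on $\{f>\ell\}$. Observation (A) completes the proof. □
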